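# Beyond Nonuniformity: A Four-Moment Theorem for Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonuniformity, the magnitude and structure of the gradient covariance, has been proposed as an explanation of why stochastic gradient descent (SGD) generalizes. SGD is also commonly modeled by any noise with the right covariance. We determine how many moments such a model must reproduce in order to inherit a worst-case generalization guarantee. Consider $T\le n$ steps on $n$ samples of a bounded loss with bounded gradients. Each step uses a random direction whose first $k$ moments are those of single-sample SGD, plus Gaussian dither of scale $n^{-a}$, with $k\ge2$ and $a\ge2$ fixed. We prove that the worst-case mean squared generalization gap is
$$\min\{1,\;T\,n^{1/\lfloor k/2\rfloor-1}\}$$
up to logarithmic factors. Thus a model that matches three moments can overfit in $O(\log n)$ steps, while every model that matches four moments generalizes for nearly $\sqrt n$ steps. The upper bound needs no convexity or smoothness, and it is independent of the dimension, the step sizes and the rank of the covariance. It also gives a learner, not computationally efficient, that sees only four gradient moments and minimizes a convex population loss on the unit ball with sample size polylogarithmic in the dimension.

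## 1 Introduction

Gradient noise is widely believed to help overparameterized models generalize, and most accounts describe it by its covariance. The anisotropy of the covariance helps SGD leave sharp minima (Zhu et al. 2019). Wu et al. (2020) gave evidence that other noise distributions with a similar covariance generalize as SGD does. Zhou et al. (2026) call the magnitude and structure of the covariance *nonuniformity*, and argue that it explains generalization where sharpness fails. These works raise a common question: *which statistics of the gradient noise are enough to guarantee generalization?*

Existing theory gives partial answers. Full-batch methods can need more iterations than SGD (Amir et al. 2021), and regularized empirical risk minimization can fail on problems that SGD solves (Kale, Sekhari, and Sridharan 2021). Information-theoretic bounds cover updates with added Gaussian noise of scale $\sigma$ (Pensia, Jog, and Loh 2018; Negrea et al. 2019), and cover SGD through an auxiliary noisy process (Neu et al. 2021; Wang and Mao 2022). Their cost per step is polynomial in $1/\sigma$, or grows with the dimension or rank of the gradient covariance. When $\sigma$ is small and the rank is of order $n$, they can be vacuous after one step.

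In this paper, we answer the question in the worst case. The decisive statistic is the fourth moment. Four moments do not in general identify the per-sample gradients. They do, however, confine the update to a set that can be described with about $\sqrt n$ bits. Our contributions are as follows. All of them concern bounded losses with bounded gradients, and updates with Gaussian dither of scale $\sigma$.

- Every noise model that matches $2s$ moments of single-sample SGD has mean squared generalization gap $O_s(Tn^{1/s-1}\log(n/\sigma))$. Approximate matching suffices (Theorem 1).
- For $T\le n$ and small inverse-polynomial $\sigma$, this is tight up to logarithms, even for smooth losses and $2s+1$ exactly matched moments (Theorem 2). In particular, having the nonuniformity of SGD gives no guarantee beyond $O(\log n)$ steps.
- For a fixed batch size $b$ and inverse-polynomial $\sigma$, matching $2b+2$ moments guarantees generalization for polynomially many steps. With only $b$ moments, one large step can overfit if $\sigma$ is small enough (Proposition 2).
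- An oracle for four gradient moments suffices, ignoring computation, to minimize a convex population loss on the unit ball or to find a stationary point of a smooth one. The dimension enters only through logarithms (Theorem 3).

The upper bound combines two known tools: conditional mutual information (Steinke and Zakynthinou 2020) and small covers for near-zero sets of polynomials (Diakonikolas and Kane 2020). We prove the versions that we use. The lower bound uses the small $k$-wise independent sample spaces given by BCH codes (Alon, Babai, and Itai 1986).

## 2 Preliminaries

### 2.1 Notations

The training set $\mathcal S=(z_1,\dots,z_n)$, $n\ge2$, is drawn i.i.d. from $\mathcal D$. For $\theta\in\mathbb R^d$, let $L_{\mathcal S}(\theta)=\frac1n\sum_i\ell(\theta,z_i)$ and $L_{\mathcal D}(\theta)=\mathbb E_z\ell(\theta,z)$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\odot$ for the coordinatewise product. Logarithms are natural, and all maps are measurable.

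**Assumption 1.** *Each $\ell(\cdot,z)$ is differentiable, with $0\le\ell\le1$ and $\|\nabla\ell\|\le1$.*

### 2.2 Stochastic Gradient Descent

Let $g(\theta)$ be the average gradient over $b$ samples drawn uniformly from $\mathcal S$ with replacement. Its moments of order at most $k$ form the tensor
$$\widehat M_k(\theta)=\mathbb E\big[(1,g(\theta))^{\otimes k}\,\big|\,\mathcal S\big].$$
The tensor $\widehat M_1$ gives the full-batch gradient. The tensor $\widehat M_2$ adds the gradient covariance matrix, and hence both the magnitude and the structure that define nonuniformity.

### 2.3 Noise Models

**Definition 1.** *A noisy gradient method with dither $\sigma$ runs as follows for $t=1,\dots,T$.*

1. *An update rule computes $\theta_t$ from $Y_1,\dots,Y_{t-1}$.*
2. *A noise model draws $v_t\in\mathbb R^d$. Its law may depend arbitrarily on $\mathcal S$ and on the past.*
3. *The update rule receives $Y_t=v_t+\sigma\xi_t$, where $\xi_t\sim\mathcal N(0,I_d)$ is fresh.*

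*The output $\hat\theta$ is a function of $Y=(Y_1,\dots,Y_T)$, and $\mathrm{gap}=L_{\mathcal D}(\hat\theta)-L_{\mathcal S}(\hat\theta)$.*

The basic update rule is $\theta_{t+1}=\theta_t-\eta_tY_t$. Momentum, Adam, projection and averaging are also covered. A data-independent random initialization is handled by conditioning on it.

**Definition 2.** *Let $M_{k,t}=\mathbb E[(1,v_t)^{\otimes k}\mid\mathcal S,\text{past}]$. The model* matches $k$ moments *if $M_{k,t}=\widehat M_k(\theta_t)$ almost surely for all $t$. It is* dominated at order $2s$ with tolerance $\delta$ *if, almost surely for all $t$,*
$$M_{2s,t}\preceq n\,\widehat M_{2s}(\theta_t)+E_t\quad\text{for some }E_t\succeq0\text{ with }\operatorname{Tr}E_t\le\delta. \tag{1}$$
*In (1), the tensors are viewed as square matrices of side $(d+1)^s$.*

Matching $2s$ moments implies (1) with $\delta=0$. Condition (1) also allows a multiplicative error of $n$, or an additive error of $\delta/(d+1)^{2s}$ in each moment.

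### 2.4 Conditional Mutual Information

Let $\tilde Z=(\tilde z_{i,u})_{i\le n,\,u\in\{0,1\}}$ consist of $2n$ independent samples. Let $U$ be uniform on $\{0,1\}^n$, and run the method on $\mathcal S=(\tilde z_{i,U_i})_i$. The following is a vector-valued form of a bound of Steinke and Zakynthinou (2020).

**Proposition 1.** *If $q(Y,z)$ takes values in the unit ball of a Euclidean space, then*
$$\mathbb E\Big\|\frac1n\sum_{i}q(Y,z_i)-\mathbb E_{z\sim\mathcal D}\,q(Y,z)\Big\|^2\le\frac{16\,\big(I(U;Y\mid\tilde Z)+1\big)}{n}.$$

The proof is in Appendix A.1.

## 3 Moments and Generalization

### 3.1 Four Moments Are Sufficient

A simple case shows what the fourth moment adds to the covariance.

**Example 1.** *Let $b=1$, and let the per-sample gradients be $n$ distinct coordinate vectors. A Gaussian draw with their mean and covariance has a nonzero entry for every training sample, so it exposes the whole training set. If $v$ matches four moments, then $\mathbb E\sum_jv_j^2(v_j-1)^2=0$ and $\mathbb E(\sum_jv_j-1)^2=0$. Hence $v$ is a single coordinate vector, as in SGD.*

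In general, $v$ need not be close to any per-sample gradient. But every quadratic polynomial that vanishes on the gradients must vanish at $v$, because its square has mean zero. These polynomials form a space of codimension at most $n$, and the common zero set of such a space is small.

**Lemma 1.** *Let $s\ge1$ and $m\ge2$ be integers, let $0<\varepsilon\le1/(16sm^{3s})$, and put $\psi(x)=(1,x)/\sqrt2$. Let $A$ be a subset of the unit ball of $\mathbb R^d$. Suppose that all tensors $\psi(x)^{\otimes s}$, $x\in A$, lie within $\varepsilon^{6^{s-1}}$ of one subspace of dimension at most $m^s$. Then $A$ is covered by at most $\exp(2\cdot6^sm\log(1/\varepsilon))$ sets of diameter at most $6\varepsilon$.*

Up to its parameters, Lemma 1 is the covering theorem of Diakonikolas and Kane (2020), who used it to learn latent variable models. Appendix A.2 gives a short proof. We now state the main result.

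**Theorem 1.** *For all integers $s,b\ge1$ there is $C=C(s,b)$ with the following property. Suppose that Assumption 1 holds and $0<\sigma\le1$. Suppose that the noise model is dominated at order $2s$, for batch size $b$, with tolerance $(\sigma/n)^C$. Then, for every dimension and every update rule,*
$$I(U;Y\mid\tilde Z)\le C\,T\,n^{b/s}\log(n/\sigma).$$
*Moreover, for every $t\le T$,*
$$\mathbb E[\mathrm{gap}^2]+\mathbb E\|\nabla L_{\mathcal S}(\theta_t)-\nabla L_{\mathcal D}(\theta_t)\|^2\le\frac{C\,T\log(n/\sigma)}{n^{1-b/s}}. \tag{2}$$

**Remark 1.** The proof is in Appendix A.3. For $b=1$ and four moments, the right side of (2) is $CT\log(n/\sigma)/\sqrt n$. It contains no smoothness constant and no step size. The dither can be negligible for optimization: taking $\sigma=(nd)^{-10}$ costs only a factor of order $\log(nd)$.

### 3.2 The Bound Is Tight for Single Samples

Some distributions on $O(m^s)$ points of the cube $\{\pm1\}^m$ have the same first $2s+1$ moments as the uniform distribution. Flipping the signs of any set of coordinates preserves this property. A noise model can therefore encode about $m$ bits of the training set in its choice of signs, without changing these moments.

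**Theorem 2.** *Fix $s\ge1$, and let $b=1$. For all sufficiently large $n$, all $1\le T\le n$ and all $0\le\sigma\le n^{-2}$, there exist:*

- *a distribution and a loss in dimension $d\le n^2$ that satisfy Assumption 1, with 1-Lipschitz gradients;*
- *a noise model that matches $2s+1$ moments exactly and has $\|v_t\|\le1$.*

*For these, the iteration $\theta_1=0$, $\theta_{t+1}=\theta_t-\eta Y_t$, with an absolute constant $\eta$ and output $\theta_{T+1}$, satisfies*
$$\mathbb E[\mathrm{gap}]\ge c_s\min\Big\{1,\sqrt{T\,(n/\log n)^{1/s}/n}\Big\},$$
*where $c_s>0$ depends only on $s$.*

The proof is in Appendix A.4. Together with Theorem 1 and Jensen's inequality, it gives the rate stated in the abstract.

**Corollary 1.** *Fix $k\ge2$ and $a\ge2$, and let $s=\lfloor k/2\rfloor$, $b=1$, $\sigma=n^{-a}$. Let $G$ be the supremum of $\mathbb E[\mathrm{gap}^2]$ over all dimensions, distributions, losses satisfying Assumption 1, update rules, and models matching $k$ moments. For large $n$ and $1\le T\le n$,*
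$$c\min\Big\{1,\frac{T}{n^{1-1/s}(\log n)^{1/s}}\Big\}\le G\le C\min\Big\{1,\frac{T\log n}{n^{1-1/s}}\Big\},$$
*where $c,C>0$ depend only on $k$ and $a$.*

**Remark 2.** Single-sample SGD itself has $|\mathbb E[\mathrm{gap}]|\le T/n$, because it visits a given sample with probability at most $T/n$. For $s=1$, the model of Theorem 2 has the mean, covariance and third moment of SGD at every point it visits. Yet its expected gap is bounded below by a positive constant after $\lceil\log n\rceil$ steps. So no bound in terms of these statistics that holds for all noise models can recover the guarantee of SGD.

**Batch size.** For inverse-polynomial $\sigma$, Theorem 1 with $s=b+1$ gives a vanishing gap for $T=o(n^{1/(b+1)}/\log n)$. The number of moments must indeed grow linearly with $b$.

**Proposition 2.** *Fix $b\ge1$. For large $n$ and $\sigma\le n^{-b-2}$, there are a problem satisfying Assumption 1 and a model matching $b$ moments such that one step of size $O_b(n^{b+1})$ gives $\mathbb E[\mathrm{gap}]\ge0.4$.*

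The proof is in Appendix A.5.

## 4 Optimization Guided by Moments

Theorem 1 holds for every distribution with the right moments. A learner that sees only the moments may therefore choose any such distribution, without recovering the true gradients. In this section $b=1$.

**Algorithm 1**

**Input:** an oracle for $\widehat M_{2s}$, the sample size $n$, a horizon $T$, and a closed convex set $\Theta\ni0$.

1. Set $\theta_1=0$.
2. For $t=1,\dots,T$:
   - Find $u_1,\dots,u_n$ in the closed unit ball with $\frac1n\sum_i(1,u_i)^{\otimes2s}=\widehat M_{2s}(\theta_t)$.
   - Draw $v_t$ uniformly from $u_1,\dots,u_n$, and set $Y_t=v_t+\xi_t/\sqrt d$.
   - Let $\theta_{t+1}$ be the projection of $\theta_t-Y_t/\sqrt T$ onto $\Theta$.

The true gradients solve the moment equation, so its solution set is nonempty and compact. For definiteness, take the lexicographically first solution.

**Theorem 3.** *Suppose that Assumption 1 holds. Fix $s\ge2$, and put $\rho=n^{1/s-1}\log(nd)$.*

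*(a) If $\Theta$ is the unit ball, $L_{\mathcal D}$ is convex on $\Theta$, and $T=\lceil\rho^{-1/2}\rceil$, then*
$$\mathbb E\,L_{\mathcal D}\Big(\frac1T\sum_{t\le T}\theta_t\Big)-\min_\Theta L_{\mathcal D}=O_s(\rho^{1/4}).$$

*(b) If $\Theta=\mathbb R^d$, $\nabla L_{\mathcal D}$ is 1-Lipschitz, and $T=\lceil\rho^{-2/3}\rceil$, then*
$$\frac1T\sum_{t\le T}\mathbb E\|\nabla L_{\mathcal D}(\theta_t)\|^2=O_s(\rho^{1/3}).$$

The proof is in Appendix A.6. Neither part requires the individual losses to be convex or to have Lipschitz gradients. With four moments, the rates are $n^{-1/8}$ and $n^{-1/6}$ up to logarithms.

## 5 Discussion and Conclusion

For bounded losses with bounded gradients and small inverse-polynomial dither, four is the least number of moments of single-sample SGD that guarantees generalization for polynomially many steps. Each further pair of moments lengthens the horizon, and odd moments do not change its exponent. Several questions remain.

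**Scope.** The horizons are shorter than one epoch. Longer guarantees need further assumptions, since SGD itself can memorize a constant fraction of the data in one epoch. The noise models in the lower bounds are adversarial, so they do not contradict experiments in which Gaussian noise performs well. Theorem 1 says nothing about $\sigma=0$.

**The best learner.** Corollary 1 concerns the worst model with given moments. We do not know whether a carefully designed learner can work with three moments, or attain the rates of SGD with four. We also know no efficient implementation of Algorithm 1 in general.

**Mini-batches.** For $b\ge2$, our results place the critical number of moments between $b+1$ and $2b+2$. We have not determined its exact value or the corresponding horizon.

## Appendix A

### A.1 Proof of Proposition 1

Let $\Delta=\frac1n\sum_i\big(q(Y,\tilde z_{i,U_i})-q(Y,\tilde z_{i,1-U_i})\big)$. The unused samples are i.i.d. and independent of $(\mathcal S,Y)$. By Jensen's inequality, it suffices to bound $\mathbb E\|\Delta\|^2$.

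Fix $(\tilde Z,Y)$ and replace $U$ by an independent copy. Then $\Delta$ becomes $\Delta'=\frac1n\sum_i\epsilon_ia_i$, with independent uniform signs $\epsilon_i$ and $\|a_i\|\le2$. Put $B=n^{-2}\sum_ia_ia_i^\top$ and $\lambda=n/16$, so that $2\lambda\operatorname{Tr}B\le1/2$. For a standard Gaussian vector $G$,
$$\mathbb Ee^{\lambda\|\Delta'\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle G,\Delta'\rangle}\le\mathbb Ee^{\lambda G^\top BG}=\det(I-2\lambda B)^{-1/2}\le\sqrt2.$$
The Donsker–Varadhan inequality gives $\lambda\mathbb E\|\Delta\|^2\le I(U;Y\mid\tilde Z)+\log\sqrt2$. ∎

### A.2 Proof of Lemma 1

We use a determinant argument familiar from bounds on the eluder dimension (Russo and Van Roy 2013).

**Lemma 2.** *Let $N\ge1$ be an integer and $0<\delta\le10^{-4}N^{-3}$. Let $y_1,\dots,y_M$ and $P_1,\dots,P_M$ have norm at most 1. Suppose that every $y_i$ lies within $\delta$ of a subspace $W$ of dimension at most $N$, and that*
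$$|\langle P_i,y_h\rangle|\le\delta\ \ (h<i),\qquad|\langle P_i,y_i\rangle|\ge\sqrt\delta.$$
*Then $M<4N$.*

*Proof.* Otherwise, keep only the first $4N$ pairs. Let bars denote projection onto $W$, and define $\Lambda_i=\delta^2I+\sum_{h<i}\bar y_h\bar y_h^\top$ on $W$. For $h<i$ we have $|\langle\bar P_i,\bar y_h\rangle|\le2\delta$, so $\bar P_i^\top\Lambda_i\bar P_i\le16N\delta^2$. Also $|\langle\bar P_i,\bar y_i\rangle|\ge\sqrt\delta/2$. By Cauchy–Schwarz,
$$\frac{\det\Lambda_{i+1}}{\det\Lambda_i}=1+\bar y_i^\top\Lambda_i^{-1}\bar y_i\ge\frac1{64N\delta}.$$
Every eigenvalue of $\Lambda_{4N+1}$ is at most $5N$. Hence $(64N\delta)^{-4N}\le(5N/\delta^2)^N$. This gives $\delta^2\ge1/(5\cdot64^4N^5)$, a contradiction. ∎

To prove Lemma 1, put $\delta_j=\varepsilon^{6^{j-1}}$. Call a set $B\subseteq A$ *$j$-thin* if all $\psi(x)^{\otimes j}$, $x\in B$, lie within $\delta_j$ of one subspace of dimension at most $m^j$. By hypothesis, $A$ is $s$-thin.

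**Claim.** For $2\le j\le s$, a $j$-thin set can be partitioned into at most $(3/\delta_j)^{4m}$ sets that are $(j-1)$-thin.

*Splitting a piece.* Write $D=m^{j-1}$ and $\gamma=\delta_{j-1}$. Suppose that a piece $B$ is not $(j-1)$-thin. We can then choose $x_0,\dots,x_D\in B$ successively, so that each $\psi(x_i)^{\otimes(j-1)}$ is at distance more than $\gamma$ from the span of its predecessors. Thus there are unit tensors $p_i$ with
$$\langle p_i,\psi(x_h)^{\otimes(j-1)}\rangle=0\ \ (h<i),\qquad\langle p_i,\psi(x_i)^{\otimes(j-1)}\rangle>\gamma.$$
The map $x\mapsto\psi(x)^{\otimes(j-1)}$ is $s$-Lipschitz on the unit ball, so $\|x_i-x_h\|\ge\gamma/s$ for $i\ne h$.

There is a unit vector $u$ with
$$|\langle u,x_i-x_h\rangle|\ge\gamma/(4sD^3)\qquad(i\ne h). \tag{3}$$
To see this, take a standard Gaussian $G$ in the span of the differences, which has dimension at most $D$. There are at most $D^2$ pairs. With probability at least $1/2$, all of them satisfy $|\langle G,x_i-x_h\rangle|\ge\|x_i-x_h\|/(2D^2)$. With probability at least $3/4$, $\|G\|\le2\sqrt D$. Take $u=G/\|G\|$ on the intersection of these events.

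Divide $[-1,1]$ into at most $3/\delta_j$ intervals of length at most $\delta_j$. Split $B$ according to the interval that contains $\langle u,x\rangle$. Repeat on every resulting piece that is not $(j-1)$-thin.

*Bounding the depth.* Consider a child $B'$ of $B$, and let $c$ be a point of its interval. The tensors $P_i=2^{-1/2}(-c,u)\otimes p_i$ have norm at most 1, and
$$\langle P_i,\psi(x)^{\otimes j}\rangle=\tfrac12(\langle u,x\rangle-c)\,\langle p_i,\psi(x)^{\otimes(j-1)}\rangle.$$
This vanishes at $x_h$ for $h<i$, and has absolute value at most $\delta_j$ on $B'$. By (3), at least $D$ indices $i$ satisfy $|\langle u,x_i\rangle-c|\ge\gamma/(8sD^3)$. For these indices,
$$|\langle P_i,\psi(x_i)^{\otimes j}\rangle|\ge\frac{\gamma^2}{16sD^3}\ge\gamma^3=\sqrt{\delta_j}.$$
Each split along a branch therefore supplies $D$ pairs $(P_i,\psi(x_i)^{\otimes j})$.

For a branch with $L$ splits, list these pairs from the deepest split to the first, with $i$ increasing within each split. Points from deeper splits lie in the relevant child $B'$. Hence the list satisfies Lemma 2 with $N=m^j$ and $\delta=\delta_j\le\varepsilon^6\le10^{-4}N^{-3}$. It follows that $LD<4m^j$, so $L<4m$. This proves the claim.

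Apply the claim for $j=s,\dots,2$. For each resulting 1-thin set, cover the unit ball of its subspace by at most $(3/\varepsilon)^m$ balls of radius $\varepsilon$. This divides the set into pieces whose images under $\psi$ have diameter at most $4\varepsilon$. The pieces themselves have diameter at most $4\sqrt2\,\varepsilon\le6\varepsilon$. The logarithm of the total number of pieces is at most
$$4m\sum_{j=1}^s\log(3/\delta_j)\le8m\log(1/\varepsilon)\sum_{j=1}^s6^{j-1}\le2\cdot6^sm\log(1/\varepsilon).\qquad∎$$

### A.3 Proof of Theorem 1

Set
$$m=\lceil(2n)^{b/s}\rceil,\qquad\varepsilon=\frac{\sigma}{16sm^{3s}},\qquad\tau=\varepsilon^{6^{s-1}},\qquad R=2^sn.$$
Then $m\ge2$ and $m^s\ge2n$, so $6\varepsilon R\le\sigma$. Also $\log(1/\varepsilon)=O_{s,b}(\log(n/\sigma))$. For $C$ large enough, the tolerance $\delta=(\sigma/n)^C$ is at most $\tau^2/n$. Write $\Phi(v)=(1,v)^{\otimes s}$.

*A small set that does not depend on $U$.* Fix $t$, and let $H=(\tilde Z,Y_1,\dots,Y_{t-1})$. This determines $\theta_t$. Let $W$ be the span of $\Phi(g)$ as $g$ ranges over the averages of $b$ gradients at $\theta_t$, taken with repetition from all $2n$ samples in $\tilde Z$. Then $W$ is determined by $H$, and $\dim W\le(2n)^b\le m^s$. Define
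$$A=\{v:\|v\|\le R,\ \operatorname{dist}(\Phi(v),W)\le\tau\}.$$
The tensor $\psi(v/R)^{\otimes s}$ is the image of $\Phi(v)$ under a fixed linear contraction, so Lemma 1 applies to $A/R$. Hence $A$ is covered by $K$ closed balls of radius $\sigma$, where
$$\log K=O_{s,b}\big(n^{b/s}\log(n/\sigma)\big).$$

*The update usually lies in this set.* Let $\Pi$ be the projection onto $W^\perp$. For every value of $U$, the range of $\widehat M_{2s}(\theta_t)$ lies in $W$. Given $\mathcal S$ and the past, $v_t$ is independent of $(\tilde Z,U)$. Therefore (1) gives
$$\mathbb E\operatorname{dist}(\Phi(v_t),W)^2=\mathbb E\operatorname{Tr}(\Pi M_{2s,t})\le\delta\le\tau^2/n.$$
Since $\operatorname{Tr}\widehat M_{2s}\le2^s$, it also gives
$$\mathbb E\|v_t\|^2\le\mathbb E\operatorname{Tr}M_{2s,t}\le2^sn+1\le R^2/n.$$
By Markov's inequality, $\Pr(v_t\notin A)\le2/n$.

*Information in one step.* Condition on $H=h$. Let $J$ be the index of the first covering ball that contains $v_t$ if $v_t\in A$, and let $J=0$ otherwise. Then
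$$I(U;Y_t\mid H=h)\le\log(K+1)+I(U;Y_t\mid J,H=h).$$
Given $J=0$, the information is at most $n\log2$, because $U$ has $n$ bits. Given $J=j\ge1$, let $c_j$ be the center of the ball. By data processing, the information is at most that between $v_t$ and $v_t+\sigma\xi_t$. This is at most the conditional mean of
$$\mathrm{KL}\big(\mathcal N(v_t,\sigma^2I)\,\|\,\mathcal N(c_j,\sigma^2I)\big)=\frac{\|v_t-c_j\|^2}{2\sigma^2}\le\frac12.$$
Averaging over $h$ gives
$$I(U;Y_t\mid H)\le O_{s,b}\big(n^{b/s}\log(n/\sigma)\big)+2\log2+\tfrac12.$$
The chain rule over $t$ proves the information bound. To obtain (2), apply Proposition 1 to $q=\ell(\hat\theta,z)$ and to $q=\nabla\ell(\theta_t,z)$, and enlarge $C$. ∎

### A.4 Proof of Theorem 2

*The code.* Let $m$ be the largest power of two with $2m^s\le n/(16\log n)$. Then $m=\Theta_s((n/\log n)^{1/s})$. Let $\operatorname{tr}:\mathbb F_m\to\mathbb F_2$ be the field trace. Let $\mathcal C\subseteq\{\pm1\}^m$ consist of the words
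$$\Big((-1)^{a_0+\operatorname{tr}(a_1x+a_2x^3+\dots+a_sx^{2s-1})}\Big)_{x\in\mathbb F_m},\qquad a_0\in\mathbb F_2,\quad a_1,\dots,a_s\in\mathbb F_m.$$
This dual BCH code is a group under $\odot$, and $|\mathcal C|\le2m^s$. It has two standard properties.

1. *Any $2s+1$ coordinates of a uniform word are independent uniform signs.* Otherwise, the vectors $(1,x,x^3,\dots,x^{2s-1})$ would sum to zero over a nonempty set of at most $2s+1$ field elements. That set has even size, hence size at most $2s$. By squaring, its power sums of orders $1,\dots,2s$ all vanish. This contradicts the invertibility of the Vandermonde matrix on its nonzero elements.
2. *Distinct words differ in at least $m/2-(s-1)\sqrt m$ places.* This follows from the bound $|\sum_x(-1)^{\operatorname{tr}P(x)}|\le(\deg P-1)\sqrt m$ for polynomials $P$ of odd degree (Carlitz and Uchiyama 1957). For large $n$, the distance is at least $m/4$.

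By property 1, the uniform distributions on all cosets $w\odot\mathcal C$ have the same moments up to order $2s+1$.

Let $r=\lfloor m/16\rfloor$. Choose cosets $\mathcal C_\alpha$, $\alpha\in\{\pm1\}^r$, at Hamming distance at least $m/4$ from one another and from $\mathcal C$. A greedy choice works. By Hoeffding's inequality, the words chosen so far exclude at most a fraction $2^r\cdot2m^se^{-m/8}<1$ of the cube. If a word is not excluded, neither is any word of its coset. Let $\mathcal A$ be the union of $\mathcal C$ and these cosets.

*The problem.* Let $d=mT$, and let $\iota_t:\mathbb R^m\to\mathbb R^d$ place $a/\sqrt m$ in block $t$. A *node of level $t$*, for $0\le t\le T$, is a point
$$p=-\iota_1(a_1)-\dots-\iota_t(a_t),\qquad a_1,\dots,a_t\in\mathcal A.$$
Distinct nodes are at distance at least 1. A node $p$ of level $T$ determines a string $\beta(p)\in\{-1,0,1\}^{rT}$. Its $t$-th block is $\alpha$ if $a_t\in\mathcal C_\alpha$, and zero if $a_t\in\mathcal C$.

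Let $N=\min\{rT,n\}$. A sample $z=(c,j,y)$ is uniform on $\mathcal C\times\{1,\dots,N\}\times\{\pm1\}$. Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals 1 for $\|x\|\le1/4$ and 0 for $\|x\|\ge2/5$. Its gradient and Hessian can be bounded in operator norm by absolute constants. Define
$$\ell(\theta,z)=\frac12+\kappa\sum_p\chi(\theta-p)\,h_p(\theta,z),\qquad
h_p(\theta,z)=\begin{cases}\langle\iota_{t+1}(c),\theta-p\rangle,&p\text{ of level }t<T,\\-y\,\beta_j(p),&p\text{ of level }T.\end{cases}$$
The summands have disjoint supports. For a small absolute constant $\kappa$, Assumption 1 holds and the gradients are 1-Lipschitz. Set $\eta=1/\kappa$.

*The noise model.* Call $\mathcal S$ *full* if every $c\in\mathcal C$ occurs at least $n/(2|\mathcal C|)$ times. Each count has mean at least $16\log n$. A Chernoff bound and a union bound show that $\mathcal S$ is full with probability at least $1-1/n$. In that case, the empirical law of $c$ equals $\frac12\mathrm{Unif}(\mathcal C)+\frac12Q$ for some probability distribution $Q$ on $\mathcal C$.

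Let $X_j=\sum_{i:j_i=j}y_i$. Form the string $(\operatorname{sign}X_j)_{j\le N}$, with $\operatorname{sign}0=1$. Pad it with ones to length $rT$, and cut it into blocks $\alpha_1,\dots,\alpha_T$.

At step $t$, toss a fresh fair coin. Suppose that $\mathcal S$ is full and that $\theta_t$ is within $1/4$ of a node of level $t-1$. The per-sample gradients are then $\kappa\iota_t(c_i)$. On heads, draw $a_t$ uniformly from $\mathcal C_{\alpha_t}$. On tails, draw it from $Q$. Output $v_t=\kappa\iota_t(a_t)$. In every other situation, output a uniformly chosen per-sample gradient.

The model differs from SGD only in replacing $\mathrm{Unif}(\mathcal C)$ by $\mathrm{Unif}(\mathcal C_{\alpha_t})$. It therefore matches $2s+1$ moments exactly.

*The gap.* By Doob's maximal inequality,
$$\Pr\Big(\max_{t\le T}\Big\|\eta\sigma\sum_{h\le t}\xi_h\Big\|>\frac14\Big)\le16\eta^2\sigma^2Td=O(1/n).$$
Outside this event, if $\mathcal S$ is full, induction shows that each $\theta_{t+1}$ is within $1/4$ of the node $-\sum_{h\le t}\iota_h(a_h)$. The final population loss is then $1/2$, and the gap equals
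$$V=\frac\kappa n\sum_{j\le N}|X_j|\,\mathbf 1\{\text{coin number }\lceil j/r\rceil\text{ is heads}\}.$$
With $\lambda=n/N\ge1$, we have $\mathbb EX_j^2=\lambda$ and $\mathbb EX_j^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|X_j|\ge\sqrt\lambda/2$. The coins are independent of $\mathcal S$, and $|\mathrm{gap}-V|\le2$ always. Hence
$$\mathbb E[\mathrm{gap}]\ge\mathbb EV-O(1/n)\ge\frac\kappa4\sqrt{N/n}-O(1/n).$$
Since $N=\min\{rT,n\}$ and $r=\Theta_s((n/\log n)^{1/s})$, the theorem follows. ∎

### A.5 Proof of Proposition 2

Let $d=n^2$, let $z$ be uniform on $\{1,\dots,d\}$, and let $\ell(\theta,z)=1/(1+e^{-\theta_z})$. At the origin, the mini-batch gradient is $X/4$, where $X$ is the average of $b$ sampled coordinate vectors. Let $\pi=\mathbb E[X\mid\mathcal S]$.

Given $\mathcal S$, the support $\Lambda$ of $X$ consists of the probability vectors on the observed coordinates with entries in $\frac1b\mathbb Z$. Each has probability at least $n^{-b}$. For $x\in\Lambda$, the polynomial
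$$Q_x(y)=\prod_j\binom{by_j}{bx_j}$$
has degree $b$, equals 1 at $x$, and vanishes on the rest of $\Lambda$. By counting dimensions, these polynomials form a basis of the polynomials of degree at most $b$ on the affine hull of $\Lambda$.

For $0<\tau\le1/2$, put $F(y)=(1-\tau)y+\tau\pi$ and $p_x=\mathbb E[Q_x(F^{-1}(X))\mid\mathcal S]$. Expanding $P\circ F$ in this basis gives
$$\sum_{x\in\Lambda}p_xP(F(x))=\mathbb E[P(X)\mid\mathcal S]\qquad(\deg P\le b).$$
In particular, the $p_x$ sum to 1. Each $Q_x$ is a product of $b$ affine factors, and $\|F^{-1}(X)-X\|_\infty\le2\tau$. Hence $p_x\ge n^{-b}-O_b(\tau)$, which is positive for $\tau=c_bn^{-b}$ with $c_b$ small enough. The model that outputs $F(x)/4$ with probability $p_x$ therefore matches $b$ moments.

Every observed coordinate of this output is at least $\tau/(4n)$, and all other coordinates are zero. Take one step of size $\eta=12n/\tau$, so that $\eta\sigma=O_b(1/n)$. The expected training loss is at most $1/(1+e^3)+o(1)$. A test sample is unobserved with probability at least $1-1/n$, so the expected population loss is at least $1/2-o(1)$. The difference exceeds $0.4$ for large $n$. ∎

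### A.6 Proof of Theorem 3

Both claims are trivial if $\rho>1$, so assume $\rho\le1$. Put $\eta=1/\sqrt T$ and $e_t=\nabla L_{\mathcal S}(\theta_t)-\nabla L_{\mathcal D}(\theta_t)$. Algorithm 1 matches $2s$ moments with $\sigma=d^{-1/2}$, so Theorem 1 gives $\mathbb E\|e_t\|^2\le CT\rho$. Also,
$$\mathbb E[Y_t\mid\mathcal S,\text{past}]=\nabla L_{\mathcal D}(\theta_t)+e_t,\qquad\mathbb E\|Y_t\|^2\le2.$$

(a) Let $\theta^*$ be a minimizer. Projection is nonexpansive, so
$$2\eta\langle Y_t,\theta_t-\theta^*\rangle\le\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2+\eta^2\|Y_t\|^2.$$
Sum over $t$, take expectations, and use convexity together with $\|\theta_t-\theta^*\|\le2$. The expected excess loss is at most
$$\frac1{2\eta T}+\eta+2\sqrt{CT\rho}=O_s(\rho^{1/4}).$$

(b) Smoothness and Young's inequality give
$$\mathbb EL_{\mathcal D}(\theta_{t+1})\le\mathbb EL_{\mathcal D}(\theta_t)-\frac\eta2\mathbb E\|\nabla L_{\mathcal D}(\theta_t)\|^2+\frac\eta2\mathbb E\|e_t\|^2+\eta^2.$$
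Summing over $t$ and using $0\le L_{\mathcal D}\le1$,
$$\frac1T\sum_{t\le T}\mathbb E\|\nabla L_{\mathcal D}(\theta_t)\|^2\le\frac4{\sqrt T}+CT\rho=O_s(\rho^{1/3}).\qquad∎$$
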